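# Efficient Boosting with Optimal Sample Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a learning algorithm uses $m$ examples and, under every distribution, has an edge of $\gamma$ over random guessing. Schapire showed that it can be converted efficiently into an algorithm of arbitrarily high accuracy. For fixed accuracy, the best published efficient conversions use on the order of $m/\gamma^2$ examples, whereas $O(m/\gamma)$ examples suffice if computation is unlimited. Blanc, Hayderi, Koch and Tan asked whether this gap is inherent. This paper shows that it is not.

A polynomial-time conversion is described that uses $O(m/\gamma)$ examples. This is optimal up to a constant factor in $m$ and $\gamma$ simultaneously. The weak learner is used as a black box, and nothing is assumed about the form of its hypotheses or about the concept class.

**Keywords.** PAC learning, weak learnability, boosting, sample complexity, computational-statistical gaps.

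## 1. Introduction

Schapire (1990) proved that weak and strong learnability are equivalent in the distribution-free model. This paper determines how much the equivalence costs in examples. We measure the cost by the *overhead*: the number of examples needed for, say, 99% accuracy, divided by the number $m$ used by the weak learner.

Schapire's construction has overhead polynomial in $1/\gamma$. The algorithms of Freund (1995) and of Freund and Schapire (1997) reduce this to $1/\gamma^2$, up to logarithmic factors. Several results make the exponent 2 look natural. Freund showed that $\Omega(1/\gamma^2)$ calls to the weak learner are necessary. Larsen and Ritzert (2022) showed that the same factor is optimal when sample size is measured against the VC dimension of the weak hypotheses. Blanc, Hayderi, Koch and Tan (2024) showed that overhead $\tilde\Omega(1/\gamma^2)$ is necessary if the weak learner works only on smooth distributions. Fewer calls suffice when the weak hypotheses are simple (Alon, Gonen, Hazan and Moran, 2023), or when the concept class is closed under XOR (Prairie and Tan, 2026).

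However, a weakly learnable class has VC dimension $O(m/\gamma)$, so overhead $O(1/\gamma)$ is attainable with unlimited computation. Blanc et al. (2024, Remark 2.1) asked whether an efficient booster can attain it. The main result of this paper is an affirmative answer, with no logarithmic loss.

The difficulty is that each weak hypothesis may reveal about $m$ bits concerning the training sample, and $1/\gamma^2$ hypotheses are needed. The construction avoids this cost in two steps.

First, a Markov chain gradually replaces the weak learner's true examples by randomly labeled ones, while trying to preserve its edge. If the edge survives, we obtain a weak hypothesis that reveals only about $\gamma m$ bits. If the edge is lost, the loss is explained by a *quadratic* function of the example weights. This function reveals $O(m)$ bits, but it makes as much progress as $1/\gamma$ ordinary rounds.

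Second, the booster is designed to use quadratic functions. Besides reweighting the examples, it gives the weights random fluctuations whose correlations cancel the second-order structure found so far. Progress then exceeds the information revealed by a large constant factor, and this forces generalization.

Several ingredients come from earlier work. Comparing true with random labels is the basis of learning by refutation (Vadhan, 2017; see also Daskalakis and Golowich, 2024). Liu, Mohanty, Raghavendra, Rajaraman and Wu (2024) use entropy production to analyze chains that do not mix. Soloff, Barber and Willett (2024) show that averaging over subsamples stabilizes any algorithm. Steinke and Zakynthinou (2020) bound generalization by the information revealed about a random split. Prescribing covariances by inverting a Gaussian correlation function is familiar from Krivine's work on Grothendieck's inequality. The final reduction of the error, in Section 4, is Freund's.

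## 2. Preliminaries

Concepts and hypotheses take values in $\{-1,+1\}$, and hypotheses may be randomized. An algorithm $W$ has *edge $\gamma$ from $m$ examples* on a class $\mathcal C$ if, for every $c\in\mathcal C$ and every distribution $D$, its output $h$ on $m\ge1$ independent examples satisfies
$$\mathbb E[c(x)h(x)]\ge\gamma .$$
The expectation is over the examples, the instance $x\sim D$, and all random bits. Schapire's weak learner has error at most $1/2-1/p$ with probability $1-\delta$. Run with $\delta=1/(2p)$, it has edge $1/p$.

We will also run $W$ on mislabeled samples, where no guarantee is assumed. Any computation that fails or exceeds $W$'s time bound is replaced by the constant $+1$. Running time counts calls to $W$, evaluations of its hypotheses, and standard numerical operations on reals, including random sampling and spectral decomposition.

We write $|b|$ for the Euclidean norm, $\|B\|$ and $\|B\|_F$ for the operator and Frobenius norms, and KL for relative entropy. The constant in $O_L(\cdot)$ depends only on $L$. The following facts are standard.

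LEMMA 1.

(a) (Gibbs variational inequality.) $\mathbb E_Q F\le \mathrm{KL}(Q\|\pi)+\log\mathbb E_\pi e^F$.

(b) (Talagrand, 1996.) A random vector $G$ with law $Q$ can be coupled with a standard Gaussian $G'$ so that $\mathbb E|G-G'|^2\le2\,\mathrm{KL}(Q\|\mathcal N(0,I))$.

(c) There is an absolute constant $C_0\ge1$ with the following property. If $\sigma$ is uniform on $\{\pm1\}^n$, and $A$ has zero diagonal and $\|A\|\le1/C_0$, then for every vector $b$,
$$\log\mathbb E\exp(\langle b,\sigma\rangle+\sigma^TA\sigma)\le C_0(|b|^2+\|A\|_F^2).$$

Part (c) follows by Cauchy–Schwarz from Hoeffding's lemma and Step 4 in the proof of Theorem 1.1 of Rudelson and Vershynin (2013).

## 3. Boosting from $O(m/\gamma)$ examples

THEOREM 1. Suppose $W$ has edge $\gamma$ from $m$ examples on $\mathcal C$. For $0<\epsilon,\delta<1/2$, the class $\mathcal C$ can be learned to error $\epsilon$ with probability $1-\delta$ from
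$$O\!\left(\frac{m}{\gamma\epsilon}\,\log^{3/2}\frac1\epsilon\,\log\frac1\delta\right)$$
examples. The implied constant is absolute. Training and prediction take time bounded by a fixed polynomial in $m$, $1/\gamma$, $1/\epsilon$ and $\log(1/\delta)$.

Nearly all of the work lies in reaching a constant edge.

THEOREM 2. There are absolute constants $C$ and $\gamma_0>0$ such that $W$ can be converted into an algorithm with edge $\gamma_0$ from $n=\lceil Cm/\gamma\rceil$ examples, whose training and prediction times are polynomial in $m/\gamma$.

This section proves Theorem 2. Fix instances $x_1,\dots,x_n$. Let $Z=[n]\times\{\pm1\}$ and $N=2n$. The element $z=(j,\ell)$ stands for the example $(x_j,\ell)$. It is *correct* if $\ell=c(x_j)$, and its *twin* is $\bar z=(j,-\ell)$.

For a matrix $B$ indexed by $Z$, let $B^\circ$ be obtained by zeroing all entries $B_{zz}$ and $B_{z\bar z}$. Then $\|B^\circ\|\le2\|B\|$, and $\|B^\circ\|\le\|B\|$ if $B\succeq0$. The absolute values of the removed entries sum to at most twice the trace norm of $B$.

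A *test* is a pair $(b,B)$ with $b\in\mathbb R^Z$ and $B=B^\circ$ symmetric. Its *value* at a vector $\rho$ is $\langle b,\rho\rangle+\rho^TB\rho$. We put $\|(b,B)\|^2=|b|^2+\|B\|_F^2$.

### 3.1. The probing mechanism

The subroutine `Probe` receives a set $U\subseteq Z$ closed under twins, and weights $\alpha\in[0,L]^Z$ supported on correct elements of $U$. Here $L\ge2$ is a constant. It seeks a test with large value at
$$\rho=\alpha-\mathbf 1_U$$
that reveals little about $\alpha$. All its vectors and matrices are supported on $U$. It uses a large constant $\lambda$ and a small constant $\tau$, which are chosen in Section 3.3.

Let $t_0=\gamma/(100mL)$. For $t\in[t_0,1]$ and $z\in U$, define
$$s_t=32m\,e^{\lambda(1-t)},\qquad p_t=\frac{16m}{s_t},\qquad \nu_z=(1-t^2)\alpha_z+t^2,\qquad \beta_z=\frac{s_t\nu_z}{N}.$$
Let $\pi_t$ be the law of a multiset in which the multiplicities of the elements $z$ are independent Poisson variables with means $\beta_z$. Note that $\pi_1$ does not depend on $\alpha$.

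A *trial* on a multiset $X$ at time $t$ keeps each element independently with probability $p_t$. If fewer than $m$ remain, it returns zero. Otherwise it runs $W$ on $m$ of them, chosen and ordered at random, and returns the vector $(\ell\,h(x_j))_{(j,\ell)\in U}$. Let $g_t(X)$ be the expected result. This vector is orthogonal to $\mathbf 1_U$. Put
$$H_t(X)=\frac mN\langle\rho,g_t(X)\rangle,\qquad v_z(X)=H_t(X+z)-H_t(X).$$

The chain $X_t$ starts from $X_{t_0}\sim\pi_{t_0}$ and runs in continuous time. With $M=N/t_0^2$, its transitions from $X$ are as follows:

- a copy of $z$ is added at rate $M\beta_z\,e^{v_z(X)}/(1+e^{v_z(X)})$;
- each copy of $z$ is removed at rate $\lambda+M/(1+e^{v_z(X-z)})$.

Let $S=\int_{t_0}^1(2s_t/m)\,dt$, so that $32\le S\le O_L(1)$. Let $\phi=\tanh$, applied coordinatewise. `Probe` sends a *message* $\omega$ in two parts.

*First part.* Run the chain to time 1. Send $X_1$ and the result $\hat g$ of one trial on it. Set $b_1=(\gamma/S)\hat g$.

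*Second part.* With probability $1-\gamma$, send nothing and set $b_2=0$ and $B_2=0$. Otherwise do the following.

1. Draw $t$ with density $2s_t/(mS)$, and run an independent copy of the chain to obtain $X=X_t$.
2. For each $z\in U$, compute an estimate $\hat A_z$ of $(tm/N)(g_t(X+z)-g_t(X))$, using $N^2$ trials for each term.
3. Call $z$ *dropped* if $|\hat A_z|^2>\tau t$. Let $A$ be the matrix whose column $z$ is zero if $z$ is dropped, and is $\hat A_z$ otherwise. Let $\xi^0_z=-4t$ if $z$ is dropped, and $\xi^0_z=0$ otherwise.
4. Let $P$ project onto the span of the left singular vectors of $A$ with singular value greater than 1. Draw $\zeta\sim\mathcal N(P\rho,P)$.
5. Send $t,X,\hat A,\zeta$. With $\tilde\xi=A^T\zeta+\xi^0$, set $b_2=\phi(\tilde\xi)$, and let $B_2$ be the symmetric part of
$$(I-P)A\,\mathrm{diag}(\phi'(\tilde\xi))+(L+1)(I-P)AA^T(I-P)+P .$$

The message determines the test $(b,B)=(b_1+b_2,\,B_2^\circ)$, and $\|B\|\le2L+6$.

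Define a reference law for $\omega$ by drawing $X_1$ and $X$ from $\pi_1$, drawing $\zeta$ from $\mathcal N(0,P/\tau)$, and doing everything else as above. This law does not depend on $\alpha$. The *cost* of the message is the KL divergence of its true law from the reference law.

### 3.2. An algorithm with constant edge

The procedure `Predict`, shown in Figure 1, hides a random half of the labels and places the query instance among the hidden ones. Let $T$ be the set of correct elements whose labels remain visible, and let $u=4\cdot\mathbf 1_T-\mathbf 1$.

The procedure maintains a vector $d$ and a matrix $0\preceq V\preceq\Lambda I$, which model the mean and covariance of $u$. Initially $d=0$ and $V=V_0$, where $V_0$ is block diagonal with block $\left(\begin{smallmatrix}3&-1\\-1&3\end{smallmatrix}\right)$ on each pair of twins. Write
$$r=u-d,\qquad \mu_z=1+d_z,\qquad \Omega_{zz'}=\mu_z\mu_{z'}+V_{zz'},\qquad Y=V-V_0 .$$
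Let $U$ be the union of those pairs of twins for which both elements $z$ have $|d_z|\le1/2$ and row $z$ of $Y$ has norm at most $\kappa$.

*Constants.* Let $\Lambda=2560\,C_0$. Let $f(s)$ be proportional to $\min(1,\max(0,s-16\Lambda))$, normalized to have mean 1 under the standard Gaussian. Let $L=12\sup f$. The constant $\kappa\le1/8$ is chosen in Lemma 5 and depends only on $\Lambda$. Let $\eta=\kappa^2/(800\Lambda^2)$. The constants of `Probe` are chosen next, and $C$ is chosen last.

*Weights.* Let $\Gamma(s)$ be the covariance of $f(G_1)$ and $f(G_2)$ for standard Gaussians with correlation $s$. Define a matrix $\Sigma$ on $T\cap U$ with unit diagonal and off-diagonal entries $\Gamma^{-1}(-V_{zz'}/\Omega_{zz'})$, using the inverse near zero. For a standard Gaussian vector $G$, set
$$\alpha_z=\frac4{\mu_z}\,f\big((\Sigma^{1/2}G)_z\big)\quad(z\in T\cap U),\qquad \alpha_z=0\quad\text{otherwise}. \tag{1}$$

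*Updates.* Given a test $(b,B)$ supported on $U$, let $\theta=1/(200L^2)$ and $B'=B+\theta(B^2)^\circ$. Define a test $(b^*,B^*)$ supported on $U$, and its rescaling, by
$$B^*_{zz'}=\frac{B'_{zz'}}{\Omega_{zz'}},\qquad b^*_z=\frac{b_z-2\sum_{z'}B^*_{zz'}V_{zz'}}{\mu_z},\qquad(\bar b,\bar B)=\frac{(b^*,B^*)}{40000L}. \tag{2}$$

*Scores.* At the end, the procedure computes
$$a=a^0+\eta V^\circ u,\qquad\text{where } a^0_z=2\big((I-\eta V)d\big)_z+2\eta(Y_{zz}-Y_{z\bar z}). \tag{3}$$
Let $\bar a$ be $a/200$ with its coordinates clipped to $[-1,1]$.

```
Predict(x)

Input:   query instance x
         (implicit) n labeled examples, with instances x_1, ..., x_n
Return:  a prediction of c(x)

Procedure:
  draw σ in {−1,+1}^n and i in [n] uniformly;  x_i ← x;  σ_i ← −1
  T ← {(j, c(x_j)) : σ_j = +1};  d ← 0;  V ← V_0
  if |T| ≥ N/8 then repeat at most ⌈40N/(ηγ)⌉ times:
      if |d|² + ‖V − V_0‖_F² ≥ κ²N/100 then exit the loop
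      compute U and r, and draw α by Equation (1)
      obtain (b, B) from Probe(U, α), and (b̄, B̄) by Equation (2)
      V₊ ← positive part of V + B̄ − ΛI
      V  ← V + B̄ with its eigenvalues clipped to [0, Λ]
      draw o from N(V₊ r, (Λ/(4η)) V₊)
      d  ← d + (η/2)(I − ηV)⁻¹(b̄ + 2o)
  compute ā by Equation (3)
  return a random sign with mean (ā(i,+1) − ā(i,−1))/2
```

*Figure 1.* The procedure `Predict`. Training consists of storing the examples.

### 3.3. Correctness of Probe

We do not claim that the chain mixes. Instead we follow its free energy. Let $Q_t$ be the law of $X_t$, let $q_t=Q_t/\pi_t$, and define
$$\Phi(t)=\mathbb E H_t(X_t)-\mathrm{KL}(Q_t\|\pi_t),\qquad w_z(X)=\log\frac{q_t(X+z)}{q_t(X)} .$$
Also put $\psi(w)=we^w-e^w+1$, and
$$J_z(w)=-2t\rho_z(e^w-1)+\lambda\nu_z\psi(w),\qquad\Theta(v,w)=\frac{(e^v-e^w)(v-w)}{1+e^v}\ge0 .$$

LEMMA 2. With expectations over $X\sim Q_t$,
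$$\Phi'(t)=\frac{s_t}N\sum_{z\in U}\mathbb E\big[J_z(w_z)+M\nu_z\Theta(v_z,w_z)\big], \tag{4}$$
$$\sum_{z\in U}\beta_z\,\mathbb E\big[e^{w_z}|g_t(X+z)-g_t(X)|^2\big]\le N . \tag{5}$$

**Proof.** The multiset $X_t$ is contained in a Poisson multiset, and the probability of making no jump from $X$ is at least exponentially small in $1+|X|$. Hence $|\log q_t(X)|$ grows at most linearly in $|X|$, and the sums below may be differentiated termwise.

If $X_z$ denotes the multiplicity of $z$, then $\pi_t(X+z)(X_z+1)=\beta_z\pi_t(X)$. Therefore, for any function $F$ of polynomial growth,
$$\mathbb E\sum_{z\in X}F(X-z,z)=\sum_{z\in U}\beta_z\,\mathbb E\big[e^{w_z}F(X,z)\big], \tag{6}$$
where the left sum counts multiplicity. Now
$$\Phi'=\sum_X\dot Q_t(X)\big(H_t(X)-\log q_t(X)\big)+\mathbb E\,\partial_tH_t+\mathbb E\,\partial_t\log\pi_t .$$

By (6), the transitions whose rates contain $M$ contribute $M\sum_z\beta_z\mathbb E\,\Theta(v_z,w_z)$.

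Since $\dot p_t=\lambda p_t$, we have $\partial_tg_t(X)=\lambda\sum_{z\in X}(g_t(X)-g_t(X-z))$. Thus $\mathbb E\,\partial_tH_t$ cancels the effect on $H_t$ of the removals at rate $\lambda$. Their effect on $-\log q_t$ is $\lambda\sum_z\beta_z\mathbb E[w_ze^{w_z}]$.

Finally, $\mathbb E\,\partial_t\log\pi_t=\sum_z\dot\beta_z\mathbb E[e^{w_z}-1]$, where $\dot\beta_z=-\lambda\beta_z-2t\rho_zs_t/N$. Adding the contributions gives (4).

For (5), fix $X$ and one coordinate of a trial. The indicators of the kept elements, after centering and scaling, are orthonormal. Bessel's inequality shows that, in this coordinate,
$$\sum_{z\in X}\big(g_t(X)-g_t(X-z)\big)^2\le\frac{p_t}{1-p_t}\le1 .$$
Sum over the coordinates and apply (6). ■

LEMMA 3. If $\lambda$ is sufficiently large in terms of $L$, then $J_z(w)\ge-2Lt$ for all $w$. Moreover,
$$J_z(w)\ge-2\rho_z\phi(\xi)+\tfrac14\big(\phi(\xi)^2+t\,\mathbf 1[w\le-4]\big) \tag{7}$$
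if $\xi=tw$, and also if $w\le-4$ and $\xi\le-4t$.

**Proof.** We use the elementary bounds $e^w-1\le\psi(w)+1$ and $|\phi(\xi)-\xi|\le\xi^2$. Also, $\psi(w)\ge e^{-4}w^2/2$ for $w\ge-4$, and $\psi(w)\ge1/2$ for $w\le-4$.

The first claim is immediate if $-1\le\rho_z\le0$. If $\rho_z>0$, then $\nu_z\ge1$, and $\lambda\ge2L$ suffices.

For (7), suppose first that $\nu_z\ge1/16$. The right side exceeds $-2t\rho_z(e^w-1)$ by at most $O_L(1)$ if $w\le-4$, by $O_L(w^2)$ if $-4<w\le4$, and by $O_L(e^w)$ if $w>4$. In each range this is $O_L(\psi(w))$, which $\lambda\nu_z\psi(w)$ absorbs.

If $\nu_z<1/16$, then $t<1/4$ and $-1\le\rho_z\le-14/15$. We must show that
$$2|\rho_z|\big(t(e^w-1)-\phi(\xi)\big)+\lambda\nu_z\psi(w)\ge\tfrac14\big(\phi(\xi)^2+t\,\mathbf 1[w\le-4]\big).$$
For $w>-4$, we have $t(e^w-1)\ge\xi\ge\phi(\xi)-\xi^2$. Also $\nu_z\psi(w)\ge e^{-4}\xi^2/2$, because $\nu_z\ge t^2$. So a large $\lambda$ suffices.

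For $w\le-4$, we have $-\phi(\xi)\ge\tanh 4t\ge3t$. The left side is then at least $\frac{28}{15}\cdot\frac23|\phi(\xi)|\ge|\phi(\xi)|$, which exceeds the right side. ■

The next lemma is the central estimate. The value of the test pays both for its norm and for any desired multiple of its cost. Let $\chi=1$ if $\sum_z\alpha_z\ge N/8$, and $\chi=0$ otherwise.

LEMMA 4. Let $K\ge1$. If $\tau$ is sufficiently small and $\gamma N/m$ is sufficiently large, both in terms of $L$ and $K$, then
$$\mathbb E\big[\langle b,\rho\rangle+\rho^TB\rho\big]\ge\tfrac1{48}\mathbb E\|(b,B)\|^2+K\cdot\mathrm{cost}(\omega)+\frac{\gamma^2N}{16S}\Big(\chi-\frac14\Big).$$

**Proof.** *The initial free energy.* At time $t_0$, the elements kept by a trial form a Poisson multiset with means $16m\nu_z/N$. Its law is within total variation $16mLt_0^2$ of the one with means $16m\alpha_z/N$.

In the latter, conditional on the size, the elements are independent correct examples with law proportional to $\alpha$. If $\chi=1$, the mean size is at least $2m$, so the size is at least $m$ with probability at least $1/2$. Since $\langle\rho,g_t\rangle=\langle\alpha,g_t\rangle$, the guarantee of $W$ gives
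$$\frac Nm\Phi(t_0)\ge\frac{\gamma N\chi}{16}-32mL^2t_0^2N\ge\frac{\gamma N}{16}\Big(\chi-\frac1{16}\Big). \tag{8}$$
This is the only use of that guarantee.

*The loss of free energy.* Fix $t$, and generate $X$ and $A$ as in the second part of the message. Let
$$\xi=A^T\rho+\xi^0,\qquad F=\|A\|_F^2,\qquad k=|\{z:w_z(X)\le-4\}| .$$
Each $\hat A_z$ has mean squared error at most $2m^2/N^3$. By (5) and $\beta_z\ge s_tt^2/N$,
$$\mathbb E\sum_{z:\,w_z>-4}|\hat A_z|^2=O(m),\qquad\text{and hence}\qquad\mathbb EF\le O(m)+\tau t\,\mathbb Ek . \tag{9}$$

We compare each summand of (4) with the right side of (7), taken at $\xi_z$ and $w_z$.

Suppose $z$ is dropped. If $w_z\le-4$, then (7) applies directly. Otherwise it holds with error $O_L(t)$, because $J_z\ge-2Lt$. By (9), the expected number of such $z$ is $O(m/(\tau t))$.

Suppose $z$ is not dropped, and consider first $tv_z$ in place of $\xi_z$. If $v_z,w_z\le-4$, then (7) applies directly. Otherwise $\Theta(v_z,w_z)\ge\min(|v_z-w_z|,1)^2/112$. We apply (7) at $tw_z$ and then move to $tv_z$, with error
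$$O_L(\sqrt\Theta)\le M\nu_z\Theta+O_L(1/N),$$
since $M\nu_z\ge N$. Now $tv_z=\langle\mathbb E[\hat A_z\mid X],\rho\rangle$. Replacing all these values by $\xi_z=\langle\hat A_z,\rho\rangle$ therefore costs $O_L(m)$ in expectation.

Define
$$R=\langle\rho,\phi(\xi)\rangle-\tfrac18|\phi(\xi)|^2-\tfrac18tk .$$
We have shown that $\Phi'(t)\ge-(2s_t/N)(\mathbb ER+O_L(m/\tau))$. Integrate this and use (8). With $t$ now drawn as in `Probe`, we obtain
$$\mathbb E\langle\rho,\hat g\rangle+S\,\mathbb ER\ge\frac Nm\mathrm{KL}(Q_1\|\pi_1)+\frac{\gamma N}{16}\Big(\chi-\frac1{16}\Big)-O_L(m/\tau). \tag{10}$$

*The value and norm of the second part.* Condition on the second part being sent. Write $\xi=\xi^h+\xi^l$ and $\tilde\xi=\xi^h+\xi^n$, where
$$\xi^h=A^TP\rho+\xi^0,\qquad\xi^l=A^T(I-P)\rho,\qquad\xi^n=A^T(\zeta-P\rho).$$
Over the choice of $\zeta$, the vector $\xi^n$ has mean zero and $\mathbb E|\xi^n|^2\le F$. Since $|\phi''|\le1$, expansion about $\xi^h_z$ gives
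$$\big|\mathbb E_\zeta[\phi(\tilde\xi_z)+\phi'(\tilde\xi_z)\xi^l_z]-\phi(\xi_z)\big|\le\mathbb E_\zeta(\xi^n_z)^2+(\xi^l_z)^2 .$$
As $|\rho_z|\le L$, it follows that
$$\mathbb E_\zeta\big[\langle b_2,\rho\rangle+\rho^TB_2\rho\big]\ge\langle\rho,\phi(\xi)\rangle+|\xi^l|^2+|P\rho|^2-LF . \tag{11}$$

The entries of $A$ have magnitude at most $2m/N$. Each of $PA$, $P$ and $(I-P)AA^T(I-P)$ has trace norm at most $F$. So replacing $B_2$ by $B_2^\circ$ changes the value by $O_L(m+F)$. Furthermore,
$$\|B_2^\circ\|_F^2=O_L(F),\qquad\mathbb E_\zeta|b_2|^2\le3\big(|\phi(\xi)|^2+|\xi^l|^2+F\big). \tag{12}$$

*The cost of the second part.* Lemmas 2 and 3 give $\Phi'\ge-2Ls_t$, and $|H_t|\le mL$. Hence $\mathrm{KL}(Q_t\|\pi_t)=O_L(m)$. Lemma 1(a) then gives $\mathbb E|X_t|=O_L(m)$. Since $\log(\pi_t(X)/\pi_1(X))\le O_L(|X|+m)$, we also have $\mathrm{KL}(Q_t\|\pi_1)=O_L(m)$. Adding the divergence of $\zeta$, and using $\operatorname{rank}P\le F$, the conditional cost is
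$$\mathrm{cost}_2\le O_L(m)+\tfrac12\mathbb E\big[\tau|P\rho|^2+F\log(1/\tau)\big]. \tag{13}$$

*Conclusion.* If $\tau\le1/K$, then (11)–(13) show that
$$\mathbb E\Big[\langle b_2,\rho\rangle+\rho^TB_2^\circ\rho-\tfrac1{48}\big(2|b_2|^2+\|B_2^\circ\|_F^2\big)\Big]-K\,\mathrm{cost}_2$$
is at least
$$\mathbb E\big[R+\tfrac18tk\big]-O_L\big(1+K\log(1/\tau)\big)\,\mathbb EF-O_L(Km).$$
Since $\tau\log(1/\tau)\to0$, Equation (9) lets us fix $\tau$ so that this is at least $\mathbb ER-O_{L,K}(m)$.

The second part is sent with probability $\gamma$, so $\mathrm{cost}(\omega)=\mathrm{KL}(Q_1\|\pi_1)+\gamma\,\mathrm{cost}_2$. Also $|b|^2\le2(\gamma/S)^2N+2|b_2|^2$. Multiplying (10) by $\gamma/S$, we find that the expected value of $(b,B)$ exceeds $\frac1{48}\mathbb E\|(b,B)\|^2+K\,\mathrm{cost}(\omega)$ by at least
$$\frac\gamma S\left[\frac{\gamma N}{16}\Big(\chi-\frac1{16}\Big)-\frac{\gamma N}{768}-O_{L,K}(m)\right]+\Big(\frac{\gamma N}{Sm}-K\Big)\mathrm{KL}(Q_1\|\pi_1).$$
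The lemma follows when $\gamma N/m$ is large. ■

### 3.4. Correctness of Predict

We analyze the loop with the instances fixed and with $\sigma$ uniform on $\{\pm1\}^n$. The query is reintroduced at the end. Lemmas 5–7 concern one round, conditional on $\sigma$ and on all earlier rounds. In such a round, $|T|\ge N/8$ and $|d|^2+\|Y\|_F^2<\kappa^2N/100$.

For $z,z'\in U$ in different pairs, we have $\Omega_{zz'}\ge1/8$ and $|1/\Omega_{zz'}-1/(\mu_z\mu_{z'})|\le32|V_{zz'}|$. Let $A=A^\circ$ be symmetric and supported on $U$. Bounding the resulting error matrix by its absolute row sums shows that the entrywise quotient satisfies
$$\|A/\Omega\|\le(4+32\kappa)\|A\|\le8\|A\| . \tag{14}$$

LEMMA 5. If $\kappa$ is sufficiently small and $N$ is sufficiently large, the weights (1) are well defined, lie in $[0,L]^Z$, and form an $L$-Lipschitz function of $G$. Also $\Pr[\chi=1]\ge1/2$. For every fixed test $(b,B)$ supported on $U$,
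$$\mathbb E_G\big[\langle b,\rho\rangle+\rho^TB'\rho\big]=\langle b^*,r\rangle+\langle B^*,rr^T-V\rangle . \tag{15}$$

**Proof.** In terms of the normalized Hermite coefficients of $f$, we have $\Gamma(s)=\sum_{i\ge1}f_i^2s^i$. Here $f_1=\mathbb E[G_1f(G_1)]\ge16\Lambda$. Thus $\Gamma^{-1}(s)=s/f_1^2+O_\Lambda(s^2)$ near zero.

On $T\cap U$, the matrix $V^\circ/\Omega$ has norm at most $8\Lambda$ by (14), and its rows have norm at most $8\kappa$. Hence $\|\Sigma-I\|\le8\Lambda/f_1^2+O_\Lambda(\kappa^2)\le1/2$ for small $\kappa$. The bounds on $\alpha$ follow, since the Lipschitz constant of $f$ equals $\sup f$.

At most $N/100$ pairs lie outside $U$. So $\mathbb E\sum_z\alpha_z\ge\frac83(\frac N8-\frac N{100})\ge0.3N$. By the Gaussian Poincaré inequality, the variance of this sum is at most $L^2N$. Chebyshev's inequality gives $\Pr[\chi=1]\ge1/2$.

Since $4\cdot\mathbf 1_T=\mu+r$, the choice of $\Sigma$ gives, for $z,z'\in U$ in different pairs,
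$$\mathbb E\alpha_z=\frac{\mu_z+r_z}{\mu_z},\qquad\mathbb E\alpha_z\alpha_{z'}=\frac{(\mu_z+r_z)(\mu_{z'}+r_{z'})}{\Omega_{zz'}} .$$
Consequently $\mathbb E\rho_z=r_z/\mu_z$, and
$$\mathbb E\rho_z\rho_{z'}=\frac{r_zr_{z'}-V_{zz'}}{\Omega_{zz'}}-\frac{V_{zz'}}{\Omega_{zz'}}\Big(\frac{r_z}{\mu_z}+\frac{r_{z'}}{\mu_{z'}}\Big).$$
Summing against $b$ and $B'$ proves (15). ■

The test returned by `Probe` depends on $G$, so (15) does not apply to it directly. We pay for this dependence out of the cost term in Lemma 4. Let $I_\omega$ be the cost of the message averaged over $G$.

LEMMA 6. For a sufficiently large constant $K$, and then a sufficiently large $C$, we have $\|\bar B\|\le1$ and
$$\mathbb E\big[\langle\bar b,r\rangle+\langle\bar B,rr^T-V\rangle\big]\ge\mathbb E\|(\bar b,\bar B)\|^2+\frac\Lambda{4\eta}I_\omega+\gamma .$$

**Proof.** The mutual information of $G$ and $\omega$ is at most $I_\omega$. Apply Lemma 1(b) conditionally on $\omega$. This gives a standard Gaussian $G'$, independent of $\omega$, with $\mathbb E|G-G'|^2\le2I_\omega$. If $\rho'$ is computed from $G'$, then $\mathbb E|\rho-\rho'|^2\le2L^2I_\omega$.

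Expanding about $\rho'$, the value of $(b,B)$ at $\rho$ exceeds its value at $\rho'$ by at most
$$\theta|b|^2+\theta|B\rho'|^2+(2/\theta+\|B\|)\,|\rho-\rho'|^2 .$$
Moreover, $|B\rho'|^2\le\rho'^T(B^2)^\circ\rho'+2L^2\|B\|_F^2$, and $2L^2\theta=1/100$. Lemma 4, averaged over $G$, therefore gives
$$\mathbb E\big[\langle b,\rho'\rangle+\rho'^TB'\rho'\big]\ge\tfrac1{100}\mathbb E\|(b,B)\|^2+\big(K-O_L(1)\big)I_\omega+\frac{\gamma^2N}{64S}.$$
By independence, (15) applies to the left side.

From (2) and (14), we have $\|B^*\|\le80L$, $\|B^*\|_F\le16\|B\|_F$ and $|b^*|\le2|b|+8\|B\|_F$. Thus $\|(b^*,B^*)\|^2\le400\|(b,B)\|^2$. Divide the last display by $40000L$, and choose $K$ and then $C$ sufficiently large. ■

Progress is measured by the nonnegative potential
$$\Psi=r^T(I-\eta V)r+\frac\eta2\|V\|_F^2 .$$
Give the vector $o$ the reference law $\mathcal N(0,\frac{\Lambda}{4\eta}V_+)$. Its expected cost is then $I_o=(2\eta/\Lambda)\,\mathbb E[r^TV_+r]$.

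LEMMA 7. One round decreases $\Psi$ in expectation by at least $\frac\Lambda4(I_\omega+I_o)+\eta\gamma$.

**Proof.** Adding $\bar B$ to $V$ decreases $\Psi$ by $\eta(\langle\bar B,rr^T-V\rangle-\frac12\|\bar B\|_F^2)$. Clipping the negative eigenvalues cannot increase $\Psi$. Clipping those above $\Lambda$ increases it by at most $\eta(r^TV_+r-\Lambda\operatorname{tr}V_+)$.

Since $I-\eta V\succeq I/2$, the update of $d$ decreases $\Psi$ by at least
$$\eta\langle\bar b+2o,r\rangle-\tfrac12\eta^2|\bar b+2o|^2 .$$
We have $\|V_+\|\le\|\bar B\|\le1$. So, conditional on $\omega$,
$$\mathbb E|\bar b+2o|^2\le2|\bar b|^2+8\,r^TV_+r+\frac{2\Lambda}\eta\operatorname{tr}V_+ .$$
The trace terms cancel, and the total expected decrease is at least
$$\eta\,\mathbb E\Big[\langle\bar b,r\rangle+\langle\bar B,rr^T-V\rangle-\|(\bar b,\bar B)\|^2+\tfrac12r^TV_+r\Big].$$
Now apply Lemma 6. ■

LEMMA 8. `Predict` has edge at least $\eta\kappa^2/640000$.

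**Proof.** From now on $d,V,Y$ and $\Psi$ denote final values, and $\Psi_0\le10N$ is the initial potential. Put $\Delta=|d|^2+\eta\|Y\|_F^2$.

By Lemma 7, for each $\sigma$ the expected number of rounds is at most $10N/(\eta\gamma)$. If the loop is entered, it therefore ends through its exit condition with probability at least $3/4$. For large $n$, it is entered with probability at least $2/3$. Hence
$$\mathbb E\Delta\ge\eta\kappa^2N/200=4\eta^2\Lambda^2N . \tag{16}$$

The *transcript* consists of one bit saying whether the loop is entered, followed by all the messages $\omega$ and vectors $o$. It determines $d$ and $V$. Each reference law depends only on the instances and the earlier transcript. By the chain rule, convexity of KL, and Lemma 7, the mutual information $\mathcal I$ of $\sigma$ and the transcript satisfies
$$\frac\Lambda4(\mathcal I-\log2)\le\mathbb E[\Psi_0-\Psi]. \tag{17}$$

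Next we relate the potential to the scores. Direct expansion gives
$$\Psi_0-\Psi=2d^T(I-\eta V)u+\eta\langle Y,uu^T-V_0\rangle-d^T(I-\eta V)d-\frac\eta2\|Y\|_F^2 .$$
Each $u_z$ is $3$ or $-1$, and twins are never both $3$. So $u_z^2-3=2u_z$ and $u_zu_{\bar z}+1=-u_z-u_{\bar z}$. The first two terms above thus sum to $\langle u,a\rangle$, and
$$\langle u,a\rangle\ge\Psi_0-\Psi+\Delta/2 . \tag{18}$$
Note also that $|a^0|^2\le8\Delta$.

Let $y_z=1$ if $z$ is correct and $y_z=-1$ otherwise. For $z=(j,\ell)$, define $u'_z=y_z(1-\sigma_j)$. This vector is supported on the hidden instances, and
$$u_z=y_z+(1+y_z)\sigma_j,\qquad u_z-u'_z=(1+2y_z)\sigma_j .$$
For a fixed transcript, $\langle u-u',a\rangle$ is therefore a linear form plus a quadratic form in $\sigma$. The linear form has squared norm at most
$$10\,|a^0+\eta V^\circ y|^2\le160\Delta+20\eta^2\Lambda^2N .$$
The matrix of the quadratic form has zero diagonal and norm at most $7\eta\Lambda$. Its squared Frobenius norm is thus at most $25\eta^2\Lambda^2N$.

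Apply Lemma 1(a) and (c) to $(4/\Lambda)\langle u-u',a\rangle$, conditionally on the transcript, and average. Using (16) and $\Lambda=2560C_0$, we get
$$\mathbb E\langle u-u',a\rangle\le\frac\Lambda4\mathcal I+\frac{640C_0}\Lambda\big(\mathbb E\Delta+\eta^2\Lambda^2N\big)\le\frac\Lambda4\mathcal I+\frac5{16}\mathbb E\Delta .$$
Together with (17) and (18), this yields
$$\mathbb E\langle u',a\rangle\ge\tfrac3{16}\mathbb E\Delta-\tfrac\Lambda4\ge\tfrac18\mathbb E\Delta$$
for large $N$.

By (16), $\mathbb E|a|^2\le16\,\mathbb E\Delta+18\eta^2\Lambda^2N\le21\,\mathbb E\Delta$. Clipping $a_z$ to $[-200,200]$ moves it by at most $a_z^2/800$, and $|u'_z|\le2$. Hence $\mathbb E\langle u',\bar a\rangle\ge\mathbb E\Delta/3200$.

Finally, average over the instances. The query is distributed like every other instance, and $\sigma$ is conditioned on $\sigma_i=-1$ for a uniform index $i$. The edge is therefore
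$$\frac2n\,\mathbb E\sum_{j:\,\sigma_j=-1}c(x_j)\,\frac{\bar a_{(j,+1)}-\bar a_{(j,-1)}}2=\frac{\mathbb E\langle u',\bar a\rangle}N .$$
The lemma follows from (16). ■

### 3.5. Analysis

`Predict` performs $O(N/\gamma)$ rounds. Apart from the chain, each round uses $O(N^3)$ trials and polynomially many numerical operations.

To simulate the chain, propose additions at rates $M\beta_z$, and propose removals at rate $M+\lambda$ per element. Accept each proposal with the appropriate probability. As $M=O(Nm^2/\gamma^2)$, the expected number of proposals over all rounds is polynomial in $m/\gamma$, and so are the expected multiset sizes.

Each acceptance probability is a 1-Lipschitz function of some $v_z$. Polynomially many trials estimate $v_z$ with any inverse-polynomial mean error. By Markov's inequality and a coupling, we can impose a polynomial time limit and use these estimates, while agreeing with the exact procedure except with an arbitrarily small constant probability. In particular, half of the edge in Lemma 8 can be retained. This completes the proof of Theorem 2. ■

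## 4. Reducing the error

We finish by applying boosting by majority with filtering (Freund, 1995) to the algorithm of Theorem 2. We include the argument because our edge holds only in expectation.

**Proof of Theorem 1.** We may assume $\gamma_0\le1/2$. We fix the random choices of each hypothesis when it is created, which preserves its expected edge.

Let $k=O(\log(1/\epsilon))$ be odd, with $e^{-\gamma_0^2k/2}\le\epsilon/16$. Let $P_i(s)$ be the probability that $s$ plus a sum of $k-i$ independent signs of mean $\gamma_0$ is negative. Put
$$w_i(s)=\tfrac12\big(P_{i+1}(s-1)-P_{i+1}(s+1)\big),\qquad w_i^{\max}=\max_sw_i(s)=O\big((k-i)^{-1/2}\big).$$
For $y=\pm1$, we have $P_{i+1}(s+y)=P_i(s)+w_i(s)(\gamma_0-y)$.

In round $i=0,\dots,k-1$, let $s_i(x)=c(x)\sum_{j<i}h_j(x)$. Draw $n'$ fresh examples, and accept each with probability $w_i(s_i(x))/w_i^{\max}$. If at least $n$ are accepted, obtain $h_i$ from the first $n$ by Theorem 2. Otherwise let $h_i$ be a uniformly random constant sign.

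Let $q$ be the probability that an example is accepted. The expected increase of $\mathbb E_xP_i(s_i(x))$ in this round is at most
$$w_i^{\max}\,q\,\Pr[\mathrm{Bin}(n',q)<n]\le w_i^{\max}\,n/n' .$$
The inequality holds because the numbers $q\Pr[\mathrm{Bin}(j,q)<n]$ are nonincreasing in $j\ge0$ and sum to at most $n$.

The majority vote of the $h_i$ thus has expected error at most $P_0(0)+O(n\sqrt k/n')$. This is at most $\epsilon/8$ for some $n'=O(n\sqrt k/\epsilon)$. So $O(nk^{3/2}/\epsilon)$ examples give error at most $\epsilon/4$ with probability at least $1/2$.

Repeat $O(\log(1/\delta))$ times, and select the hypothesis with the fewest mistakes on $O(\log(1/\delta)/\epsilon)$ further examples. By Chernoff bounds, its error is at most $\epsilon$ with probability at least $1-\delta$. ■

## 5. Optimality and variations on the learning model

### 5.1. A matching lower bound

Blanc et al. (2024) observe that overhead $\Omega(1/\gamma)$ is necessary. Here is the argument for our definition. Let $\gamma\le1/4$, and let $\mathcal C$ contain all concepts on $k=\lfloor m/(2\gamma)\rfloor$ points. The learner that memorizes its sample and guesses elsewhere has edge
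$$\sum_xD(x)\big(1-(1-D(x))^m\big)\ge\sum_x\frac{mD(x)^2}{1+mD(x)}\ge\frac m{k+m}\ge\gamma ,$$
where the middle inequality uses convexity.

For $\epsilon\le1/8$ and $\delta\le1/100$, learning a class of VC dimension $k\ge2$ requires $\Omega(k/\epsilon)$ examples (Ehrenfeucht, Haussler, Kearns and Valiant, 1989). Thus $\Omega(m/(\gamma\epsilon))$ examples can be necessary even with unlimited computation. For fixed $\epsilon$ and $\delta$ in this range, Theorem 1 is optimal up to a constant factor.

### 5.2. Constant confidence

Suppose a weak learner promises only that its hypothesis has correlation at least $\gamma$ with probability $1/2$. Multiply the hypothesis by the sign of its empirical correlation on $\Theta(1/\gamma^2)$ fresh examples. The resulting expected correlation is never negative, and it is $\Omega(\gamma)$ when the promise is met. Theorem 1 then applies with $m+O(1/\gamma^2)$ in place of $m$. The overhead is again $O(1/\gamma)$ whenever $m\ge1/\gamma^2$.

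### 5.3. Partial concepts

The guarantee of $W$ was used only in (8), for distributions on correctly labeled sample points. Both theorems therefore hold unchanged for classes of partial concepts.

## 6. Conclusions and open problems

At fixed accuracy and confidence, weak learning can be converted into strong learning in polynomial time with overhead $\Theta(1/\gamma)$. Requiring efficiency thus costs only a constant factor in the worst-case number of examples.

The logarithmic factors in $1/\epsilon$ and $1/\delta$ are not claimed to be optimal. Can an efficient booster achieve $O((m/\gamma+\log(1/\delta))/\epsilon)$ examples?

The construction is also far from practical. Its constants are very large, it makes many more calls than AdaBoost, and its hypothesis calls the weak learner again at prediction time. It would be interesting to know how few calls are compatible with the optimal overhead.
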